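# Short Proofs of Uniform Last-Iterate Guarantees for Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform last-iterate (ULI) guarantee bounds the suboptimality of every decision that a learner makes. Liu, Li, Wang and Yang (2024) obtain ULI at rate $\widetilde O(t^{-1/2})$ in two main theorems: one for linear bandits with infinitely many arms and an optimization oracle, and one for tabular episodic Markov decision processes (MDPs). This paper gives short proofs of both guarantees, with the Azuma–Hoeffding inequality as the only concentration result. For linear bandits, we keep a single basis and halve it at each phase, which removes rank detection, optimal design and least squares. For MDPs, we play the plausible policy with the widest confidence interval. The played widths never increase, so the current width is at most their average. This removes phases, auxiliary rewards and union bounds over policies. Both proofs also give better bounds than the original ones.

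## 1 Introduction

In sequential decision-making, a learner is usually judged by a total, such as its regret or its number of mistakes. A small total does not say when the mistakes happen. Liu et al. (2024) therefore introduce the ULI guarantee, which asks that, with probability $1-\delta$, the decision at every time $t$ be within $F_{\rm ULI}(\delta,t)$ of optimal. Their two main theorems give the following rates.

- **Linear bandits (their Theorem 4.2).** On a compact arm set in $\mathbb R^d$, $F_{\rm ULI}=O\big(\sqrt{d^3\log(dt/\delta)/t}\big)$. The algorithm runs in geometrically growing phases and makes $O(d^3\log_C d)$ oracle calls per phase, where $C>1$ is a constant.
- **Tabular MDPs (their Theorem 5.1).** With $S$ states, $A$ actions and horizon $H$, $F_{\rm ULI}=O\big(\sqrt{S^3AH^5/t}\,\log(tSAH/\delta)\big)$.

The first proof builds a barycentric spanner for a set of unknown rank, converts it into an approximate optimal design, and applies a self-normalized bound for ridge regression. The second runs a reward-free optimistic learner inside each phase of policy elimination, and uses five concentration bounds. This suggests two questions:

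1. *Can these guarantees be proved directly from elementary facts?*
2. *Can this be done with no loss in rate or oracle complexity?*

The answer to both is yes. Our contributions are as follows.

- For linear bandits, we use one observation: an estimate of $\langle\theta,b\rangle$ with error $\gamma$ gives an estimate of $\langle\theta,b/2\rangle$ with error $\gamma/2$. The previous basis, halved, is therefore a valid starting point for the next phase. The resulting proof improves $\log t$ to $\log\log t$ and needs only $O(d^2\log d)$ oracle calls per phase (Theorem 3.2). A separate short argument covers the algorithm of Liu et al. itself (Proposition 3.3).
- For MDPs, we replace the nested algorithm by a single selection rule. Its analysis consists of a monotonicity argument and the usual sum over visit counts. The rate improves by a factor $\sqrt{SH}$ (Theorem 4.1). A change of algorithm is necessary here, because the printed one does not attain its stated rate (Remark 4.2).

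We also include a brief proof that ULI implies uniform-PAC and regret bounds (Theorem 2.2). We do not revisit the finite-arm results or the lower bounds of Liu et al.

**Related work.** We know of no proof of the two main theorems other than the original. Sukenik and Merlis (2026) compare ULI with an expected sample complexity criterion. Wang (2026) shows that phased elimination (Lattimore and Szepesvári, 2020, Chapter 22) has optimal expected regret on every compact arm set. His analysis bounds the gaps of surviving arms with a better dependence on $d$, but it assumes exact $G$-optimal designs and gives no oracle bound.

In our linear bandit proof, the swap rule and its determinant potential come from Awerbuch and Kleinberg (2008). From Liu et al. we take the description of the active set by a parallelepiped and one halfspace, and the idea of allowing short basis vectors that are not arms. What we add is carrying the halved basis and its halved estimates across phases.

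In our MDP proof, the monotone-width argument comes from Gaussian-process active learning (Gotovos et al., 2013; Sui et al., 2015). The set of plausible policies is defined as in Zhang et al. (2022); see also Qiao et al. (2022). The confidence balls and the visit-count sum follow Weissman et al. (2003) and Jaksch et al. (2010), and the simulation lemma goes back to Kearns and Singh (2002). What we add is the observation that these pieces give ULI directly. We prove each of them in the form needed.

## 2 Preliminaries

### 2.1 Framework

**Linear bandits.** The arm set $\mathcal A\subseteq\mathbb R^d$ is nonempty and compact. All arms and the unknown parameter $\theta$ have Euclidean norm at most $1$. Playing $a_t$ yields $\langle\theta,a_t\rangle+\eta_t$, where $\eta_t$ is conditionally $1$-subgaussian. Fix an optimal arm $a^\star$, and write $\Delta_a=\langle\theta,a^\star-a\rangle$ and $\Delta_t=\Delta_{a_t}$.

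**Tabular episodic MDPs.** The rewards $r_h(s,a)\in[0,1]$, for $h\in[H]$, are known. The initial distribution $\mu$ and the transitions $P_h(\cdot\mid s,a)$ are unknown.

We index these unknown distributions by *cells*. There is one cell for $\mu$ and one for each triple $(h,s,a)$ with $h<H$, so there are at most $SAH$ cells. An episode visits $H$ distinct cells $x_0,\dots,x_{H-1}$, and the state $s_{h+1}$ is drawn from the distribution at $x_h$.

A *model* $Q$ assigns a distribution $Q_x$ over states to every cell $x$. The true model is $P$. Let $v_Q(\pi)$ be the expected total reward of policy $\pi$ in $Q$. The finite set $\Pi$ of deterministic Markov policies contains a policy $\pi^\star$ that is optimal for $P$. If $\pi_t$ is played in episode $t$, then $\Delta_t=v_P(\pi^\star)-v_P(\pi_t)$.

**Notation and concentration.** Logarithms inside $O(\cdot)$ are taken to be at least $1$. Total variation distance is $\mathrm{TV}(p,q)=\max_U\,(p(U)-q(U))$.

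We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in the following form. If each $X_k$ is $\sigma$-subgaussian given the past, then for $u\ge0$,

$$
\mathbb P\Big(\sum_{k=1}^nX_k\ge u\Big)\le \exp\Big(-\frac{u^2}{2n\sigma^2}\Big). \tag{1}
$$

A centered variable confined to an interval of length $2\sigma$ is $\sigma$-subgaussian.

### 2.2 The ULI Guarantee and Its Consequences

**Definition 2.1 (Liu et al., 2024).** An algorithm is ULI with function $F_{\rm ULI}$ if

$$
\mathbb P\big(\forall t\in\mathbb N:\ \Delta_t\le F_{\rm ULI}(\delta,t)\big)\ge1-\delta .
$$

The functions of interest are at most $\mathrm{polylog}(t/\delta)\,t^{-\kappa}$. On the event in the definition, the following deterministic statement gives a uniform-PAC bound (Dann et al., 2017) and regret bounds. It is Theorem 2.7 of Liu et al. with explicit constants.

**Theorem 2.2.** *Let $c>0$, $p\ge0$ and $\kappa,\delta\in(0,1)$, and suppose that $\Delta_t\le c\log^p(et/\delta)\,t^{-\kappa}$ for all $t$. For $\epsilon>0$, put*

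$$
\lambda_\epsilon=\log\frac{e(1+c/\epsilon)}{\delta},\qquad G_\epsilon=c\Big(\frac{(1+p)^2\lambda_\epsilon}{\kappa^2}\Big)^p .
$$

*Then at most $(G_\epsilon/\epsilon)^{1/\kappa}$ rounds have $\Delta_t\ge\epsilon$. Moreover, for all $T$,*

$$
\sum_{t\le T}\Delta_t\le\frac1{1-\kappa}\min\Big\{c\log^p(eT/\delta)\,T^{1-\kappa},\ G_\Delta^{1/\kappa}\Delta^{1-1/\kappa}\Big\},
$$

*where the second bound applies if every nonzero gap is at least $\Delta>0$.*

The proof, in Appendix A, condenses the original argument.

## 3 Achieving ULI for Linear Bandits by Halving a Basis

As in Liu et al., the learner accesses the arm set through the following oracle.

**Definition 3.1 (Optimization oracle).** Given $u\in\mathbb R^d$ and $O(d)$ linear constraints, the oracle returns a maximizer of $\langle u,a\rangle$ over the arms that satisfy the constraints.

**Issue with a fresh spanner.** A spanner of the active set consists of active arms. The active set may lie in an unknown subspace, so a spanner built from scratch must also discover that subspace.

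**High-level idea.** The basis vectors need not be arms. It is enough that their mean rewards are known accurately and that active arms have bounded coordinates. Halving the basis doubles the accuracy at no cost. Swapping in active arms then restores the bound on coordinates, and only those arms need new samples. The basis has full rank throughout, and it starts close enough to a solution that few swaps occur.

> **Algorithm 1: Phased elimination with a halved basis**
>
> **Input:** arm set $\mathcal A$ and confidence $\delta\in(0,1)$.
>
> **Initialize:** $B=[b_1,\dots,b_d]=I$, $\;y=0\in\mathbb R^d$, $\;\mathcal A_1=\mathcal A$.
>
> **For** $m=1,2,\dots$, with $\ell_m=\log(4dm^2/\delta)$ and $n_m=\lceil2\cdot4^m\ell_m\rceil$:
>
> 1. *Halve.* Set $B\leftarrow B/2$ and $y\leftarrow y/2$.
> 2. *Swap.* While some $a\in\mathcal A_m$ and $i\in[d]$ satisfy $|(B^{-1}a)_i|>2$, replace $b_i$ by $a$.
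> 3. *Sample.* Spend a block of $n_m$ rounds on each $i\in[d]$. If column $i$ was replaced in this phase, play $b_i$ and set $y_i$ to the average reward. Otherwise, play any arm of $\mathcal A_m$ and leave $y_i$ unchanged.
> 4. *Eliminate.* Put $\widehat\theta=B^{-\top}y$ and $\mathcal K_m=\{a\in\mathcal A:\|B^{-1}a\|_\infty\le2\}$. Set
> $$\mathcal A_{m+1}=\Big\{a\in\mathcal K_m:\ \max_{b\in\mathcal K_m}\langle\widehat\theta,b-a\rangle\le4d\,2^{-m}\Big\}.$$

**Oracle calls.** Each $\mathcal A_m$ is cut out of $\mathcal A$ by at most $2d+1$ linear inequalities. One test of the loop condition takes $2d$ calls, which maximize $\pm(B^{-1}a)_i$ over $\mathcal A_m$. Any of their answers can serve as the arbitrary arm in Step 3. Step 4 takes one more call.

**Theorem 3.2.** *For every $\delta\in(0,1)$, Algorithm 1 is ULI with*

$$
F_{\rm ULI}(\delta,t)=32\sqrt{\frac{d^3\log\big(4d\log_4^2(4t)/\delta\big)}{t}} .
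$$

*Each phase makes at most $2d\,(d\log_2(4d)+1)+1$ oracle calls.*

These bounds imply both bounds of Theorem 4.2 of Liu et al. The proof is in Appendices B.1 and B.2.

Their theorem is phrased for a specific algorithm, and the same elementary tools handle that algorithm too.

**Proposition 3.3.** *For fixed $C>1$, Algorithm 2 of Liu et al., as restated in Appendix B.3, is ULI with $F_{\rm ULI}=O\big(\sqrt{d^3\log(dt/\delta)/t}\big)$. Each phase makes at most $2d\,(d\log_Cd+2)+1$ oracle calls.*

Theorem 3.2 does not depend on this proposition.

## 4 Achieving ULI in Tabular Episodic MDPs by Monotone Widths

**High-level idea.** Give each policy a confidence interval that can only shrink. Call a policy *plausible* if no other interval lies entirely above its own, and play the plausible policy with the widest interval. The gap of that policy is at most twice its width. The played widths never increase, so a bound on their sum bounds each of them.

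**Confidence sets.** Let $N_t(x)$ count the visits to cell $x$ before episode $t$, and let $\widehat P_{x,n}$ be the empirical distribution of the first $n$ states drawn there. With $L_n=2\log(2^{S+2}SAHn^2/\delta)$, define

$$
\mathcal M_t=\Big\{Q:\ \mathrm{TV}(Q_x,\widehat P_{x,n})\le\tfrac12\sqrt{L_n/n}\ \text{ for all cells } x \text{ and all } 1\le n\le N_t(x)\Big\}.
$$

No constraint is ever dropped, so $\mathcal M_{t+1}\subseteq\mathcal M_t$.

> **Algorithm 2: Widest plausible policy**
>
> **Input:** confidence $\delta\in(0,1)$.
>
> **For** $t=1,2,\dots$ (playing any policy if $\mathcal M_t$ is empty):
>
> 1. For each $\pi\in\Pi$, let $\overline v_t(\pi)$ and $\underline v_t(\pi)$ be the maximum and minimum of $v_Q(\pi)$ over $Q\in\mathcal M_t$.
> 2. Let $\Pi_t=\{\pi\in\Pi:\ \overline v_t(\pi)\ge\max_{\pi'\in\Pi}\underline v_t(\pi')\}$.
> 3. Play a policy $\pi_t$ that maximizes $w_t(\pi)=\overline v_t(\pi)-\underline v_t(\pi)$ over $\Pi_t$.

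The set $\mathcal M_t$ is a product of polytopes, so each interval can be computed by backward induction with linear programs. Like the algorithm of Liu et al., this one enumerates $\Pi$ and is not computationally efficient.

**Theorem 4.1.** *For every $\delta\in(0,1)$, Algorithm 2 is ULI with*

$$
F_{\rm ULI}(\delta,t)=\frac{H^2\big(8\sqrt{SAL_t}+2L_t\big)}{\sqrt t}=O\Big(\sqrt{S^2AH^4/t}\;\log(tSAH/\delta)\Big).
$$

This implies the rate in Theorem 5.1 of Liu et al., under the same assumptions and again with deterministic policies. The proof is in Appendix C.

**Remark 4.2 (Why the algorithm must change).** We read their Theorem 5.1 as asserting that its rate is achievable, because their Algorithm 3 as printed does not attain it. Take $S=1$, $A=2$ and $\delta=1/4$, and break ties in a fixed order. Their first phase lasts $T_1=\Theta(H^4\log^2|\Pi|)=\Theta(H^6)$ episodes, and it selects policies without using the rewards.

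Consider the two reward functions that pay $1$ for one fixed action and $0$ for the other. The gaps of any policy under these two functions sum to $H$. For one of them, therefore, $\Delta_{T_1}\ge H/2$ with probability at least $1/2$. The stated bound at $t=T_1$ is $O(H^{-1/2}\log H)$. This objection concerns the dependence on $H$, not the exponent of $t$.

## 5 Conclusions and Future Work

Each of the two main ULI guarantees follows from one elementary device. Halving a basis gives the estimation bound and the oracle bound for linear bandits. Playing the widest plausible policy turns a cumulative bound into a per-episode bound for MDPs. Our arguments leave two directions open.

- Reach the rate $\widetilde O(d/\sqrt t)$ for linear bandits with an equally simple oracle-efficient algorithm.
- Avoid the enumeration of policies in Algorithm 2, and sharpen its dependence on $S$ and $H$.

# Appendix

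## A Proof of Theorem 2.2

Suppose that $\Delta_t\ge\epsilon$, and put $x=\log(et/\delta)$. Taking logarithms in $\epsilon\le cx^pt^{-\kappa}$ gives

$$
\kappa x\le\lambda_\epsilon+p\log x\le\lambda_\epsilon+p\sqrt x .
$$

If $x\ge\lambda_\epsilon$, the right side is at most $(1+p)\sqrt{\lambda_\epsilon x}$, because $\lambda_\epsilon\ge1$. So in every case $x\le(1+p)^2\lambda_\epsilon/\kappa^2$. Hence $\epsilon\le\Delta_t\le G_\epsilon t^{-\kappa}$, which forces $t\le(G_\epsilon/\epsilon)^{1/\kappa}$.

Both regret bounds now follow from $\sum_{t\le\tau}t^{-\kappa}\le\tau^{1-\kappa}/(1-\kappa)$. Use $\tau=T$ for the first, and $\epsilon=\Delta$ with $\tau=(G_\Delta/\Delta)^{1/\kappa}$ for the second. ∎

## B Omitted Details of Section 3

### B.1 Proof of Theorem 3.2: Computational Analysis

**Lemma B.1.** *In each phase $m$, the matrix $B$ stays invertible, Step 2 makes at most $d\log_2(4d)$ swaps, and $\mathcal A_m\subseteq\mathcal K_m$.*

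*Proof.* Let $B_0$ be the matrix just before Step 1, which is invertible by induction. Every $a\in\mathcal A_m$ satisfies $\|B_0^{-1}a\|_\infty\le2$. For $m=1$ this holds because $\|a\|_2\le1$, and for $m>1$ because $\mathcal A_m\subseteq\mathcal K_{m-1}$.

During Step 2, each column of $B_0^{-1}B$ is either $e_i/2$ or $B_0^{-1}a$ for some $a\in\mathcal A_m$. Thus $|\det(B_0^{-1}B)|\le2^dd!$ throughout. This quantity starts at $2^{-d}$, and by Cramer's rule each swap multiplies it by $|(B^{-1}a)_i|>2$. So $B$ stays invertible, and there are at most $\log_2(4^dd!)\le d\log_2(4d)$ swaps. The exit condition of the loop is exactly $\mathcal A_m\subseteq\mathcal K_m$. ∎

By induction, all the sets $\mathcal A_m$ and $\mathcal K_m$ are nonempty and compact, so every oracle call is well defined. The loop condition is tested once more than the number of swaps, at $2d$ calls per test. Adding the call in Step 4 gives the stated count.

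### B.2 Proof of Theorem 3.2: ULI Analysis

Let $\mathcal E$ be the event that, in every phase $m$, the average noise in each of the $d$ blocks has absolute value at most $2^{-m}$. The blocks are deterministic sets of rounds, so (1) gives

$$
\mathbb P(\mathcal E^c)\le\sum_{m\ge1}2d\,e^{-n_m4^{-m}/2}\le\sum_{m\ge1}\frac{\delta}{2m^2}<\delta .
$$

**Lemma B.2.** *On $\mathcal E$, for every $m$, we have $a^\star\in\mathcal A_m$, and $\Delta_a\le16d\,2^{-m}$ for all $a\in\mathcal A_m$.*

*Proof.* We first check that $\|y-B^\top\theta\|_\infty\le2^{-m}$ at the end of phase $m$. This holds at initialization, with $m=0$, since $|\theta_i|\le1$. In phase $m$, the error of a retained column is halved, and the error of a replaced column is the average noise in its block.

It follows that in Step 4 every $a\in\mathcal K_m$ satisfies

$$
|\langle\widehat\theta-\theta,a\rangle|=|\langle y-B^\top\theta,\;B^{-1}a\rangle|\le2d\,2^{-m}.
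$$

Now use induction on $m$. The case $m=1$ holds because all gaps are at most $2$. Suppose that $a^\star\in\mathcal A_m$, so that $a^\star\in\mathcal K_m$ by Lemma B.1. For $a\in\mathcal K_m$, the empirical gap $\max_{b\in\mathcal K_m}\langle\widehat\theta,b-a\rangle$ then differs from $\Delta_a$ by at most $4d\,2^{-m}$. Hence $a^\star\in\mathcal A_{m+1}$, and every arm in $\mathcal A_{m+1}$ has gap at most $8d\,2^{-m}$. ∎

*Proof of Theorem 3.2.* Suppose that $\mathcal E$ holds and that round $t$ lies in phase $m$. Then

$$
4^{m-1}\le t\le d\sum_{j\le m}n_j\le3d\,\ell_m\sum_{j\le m}4^j\le4d\,\ell_m4^m .
$$

The arm played belongs to $\mathcal A_m$, so $\Delta_t\le16d\,2^{-m}\le32\sqrt{d^3\ell_m/t}$. Substituting $m\le\log_4(4t)$ into $\ell_m$ finishes the proof. ∎

### B.3 Proof of Proposition 3.3

**The algorithm.** In this subsection, let $T_m=256C^4d^34^m\log(d^34^m/\delta)$, $n_m=\lceil T_m/d\rceil$ and $\mathcal A_1=\mathcal A$. Phase $m$ starts from a positive multiple $M$ of the identity matrix and proceeds as follows.

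1. For $i=1,\dots,d$, let $u_i(a)$ be the determinant of the current $M$ with column $i$ replaced by $a$. If $u_i$ vanishes on $\mathcal A_m$, put $i$ in a set $\mathcal I$. Otherwise, replace column $i$ by a maximizer of $|u_i|$ on $\mathcal A_m$.
2. Scan the columns. Replace column $i$ by an arm of $\mathcal A_m$ if this multiplies $|\det M|$ by at least $C$, or if $i\in\mathcal I$ and $M$ stays invertible. After a replacement, remove $i$ from $\mathcal I$ and restart the scan.
3. Let $B$ consist of the $k$ columns outside $\mathcal I$. Play each of them $n_m$ times, and let $y\in\mathbb R^k$ hold the average rewards. Let $\widehat\theta$ minimize $n_m\|B^\top\vartheta-y\|_2^2+\|\vartheta\|_2^2$ over $\vartheta$.
4. Put $\mathcal K_m=\mathcal A\cap B[-C,C]^k$ and $\mathcal A_{m+1}=\{a\in\mathcal K_m:\max_{b\in\mathcal K_m}\langle\widehat\theta,b-a\rangle\le2^{-m}\}$.

Here $\mathcal A_m$ is the set that Liu et al. call $\mathcal S_m$. Their pseudocode drops the constraint $a\in B[-C,C]^k$ when $k=d$, whereas their analysis always keeps it. We follow their analysis. If $\mathcal A_m=\{0\}$, we let the algorithm play $0$ from then on.

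**Oracle calls.** The matrix $M$ is always invertible. For $i,j\in\mathcal I$, we have $u_i(e_j)\ne0$ exactly when $i=j$. These $|\mathcal I|$ functionals are therefore independent, and they vanish on $\mathcal A_m$. So after Step 1, the $d-|\mathcal I|$ replaced columns form a basis of $\operatorname{span}\mathcal A_m$. Replacements outside $\mathcal I$ preserve this property, so Step 2 never replaces a column in $\mathcal I$.

For $i\notin\mathcal I$, rescale the functional $u_i$ from Step 1 so that $\max_{\mathcal A_m}|u_i|=1$. Consider the matrix $(u_i(Me_j))_{i,j\notin\mathcal I}$. After Step 1 it is triangular with diagonal entries $\pm1$. Each later replacement multiplies its absolute determinant by at least $C$, while its entries stay in $[-1,1]$.

There are thus at most $\log_Ck!\le d\log_Cd$ restarts. Step 1 and each scan cost at most $2d$ calls, and Step 4 costs one, which gives the stated count. At termination, Cramer's rule gives $\mathcal A_m\subseteq\mathcal K_m$.

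**ULI guarantee.** Put $\xi=y-B^\top\theta$ and $\gamma_m=2^{-m}/(6Cd)$, so that $n_m\gamma_m^2\ge2\log(d4^m/\delta)\ge1$. Apply (1) conditionally on the history at the start of each phase. With probability at least $1-\sum_m2\delta4^{-m}\ge1-\delta$, we have $\|\xi\|_\infty\le\gamma_m$ in every phase.

Comparing the objective of Step 3 at $\widehat\theta$ and at $\theta$ gives $\|B^\top\widehat\theta-y\|_2^2\le\|\xi\|_2^2+1/n_m$. Therefore

$$
\|B^\top(\widehat\theta-\theta)\|_2\le2\|\xi\|_2+n_m^{-1/2}\le3\sqrt d\,\gamma_m .
$$

By Cauchy–Schwarz, $|\langle\widehat\theta-\theta,a\rangle|\le3Cd\gamma_m=2^{-m-1}$ on $\mathcal K_m$. The induction of Lemma B.2 now shows that $a^\star\in\mathcal A_m$ and that all gaps in $\mathcal A_m$ are at most $4\cdot2^{-m}$. A round $t$ in phase $m$ satisfies $4^{m-1}\le t\le\sum_{j\le m}(T_j+d)\le3T_m$, so

$$
\Delta_t\le4\cdot 2^{-m}\le4\sqrt{768\,C^4d^3\log(4d^3t/\delta)/t}. \qquad\blacksquare
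$$

## C Omitted Details of Section 4

### C.1 Construction of the Good Event

Let $x_{t,0},\dots,x_{t,H-1}$ be the cells visited in episode $t$, and let $\mathbb E_t$ denote expectation given the earlier episodes. Put

$$
W_t=w_t(\pi_t),\qquad Z_t=\sum_{h=0}^{H-1}\frac1{\sqrt{\max\{1,N_t(x_{t,h})\}}}\in[0,H].
$$

Let $\mathcal E$ be the event that, for all $t$,

$$
P\in\mathcal M_t\qquad\text{and}\qquad\sum_{k\le t}\big(\mathbb E_kZ_k-Z_k\big)\le\frac H2\sqrt{tL_t}. \tag{2}
$$

**Lemma C.1.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* For each cell $x$, draw in advance an i.i.d. sequence from $P_x$, and let the $n$-th visit to $x$ use its $n$-th entry. For each $x$, each $n$ and each set $U$ of states, (1) with $\sigma=1/2$ gives

$$
\mathbb P\Big(\widehat P_{x,n}(U)-P_x(U)>\tfrac12\sqrt{L_n/n}\Big)\le e^{-L_n/2}=\frac{\delta}{2^S\cdot SAH\cdot4n^2}.
$$

Summing over $U$, $x$ and $n$ shows that the first part of (2) fails with probability less than $\delta/2$. By (1) with $\sigma=H/2$, the second part fails at time $t$ with probability at most $e^{-L_t/2}\le\delta/(4t^2)$. These probabilities also sum to less than $\delta/2$. ∎

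### C.2 Supporting Lemmas

**Lemma C.2.** *On $\mathcal E$, we have $W_{t+1}\le W_t$ and $\Delta_t\le2W_t$ for all $t$.*

*Proof.* The sets $\mathcal M_t$ are nonempty and nested, so $\overline v_t$ is nonincreasing in $t$ and $\underline v_t$ is nondecreasing. Hence $\Pi_{t+1}\subseteq\Pi_t$ and $w_{t+1}\le w_t$, which gives $W_{t+1}\le W_t$.

Since $P\in\mathcal M_t$, each interval contains the true value of its policy, and so $\pi^\star\in\Pi_t$. Since $\pi_t\in\Pi_t$, we have $\underline v_t(\pi^\star)\le\overline v_t(\pi_t)$. Thus

$$
\Delta_t\le\overline v_t(\pi^\star)-\underline v_t(\pi_t)\le w_t(\pi^\star)+w_t(\pi_t)\le2W_t. \qquad\blacksquare
$$

**Lemma C.3.** *If $P\in\mathcal M_t$, then $W_t\le2H\sqrt{L_t}\;\mathbb E_tZ_t$.*

*Proof.* Fix the history before episode $t$ and a model $Q\in\mathcal M_t$. Let $V_h$ be the value function of $\pi_t$ in $Q$ from stage $h$ onward, so that $0\le V_h\le H$. Along the trajectory of episode $t$, the Bellman equations of $Q$ telescope to

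$$
v_Q(\pi_t)-\sum_{h=1}^Hr_h(s_{t,h},a_{t,h})=\sum_{h=0}^{H-1}\Big(\langle Q_{x_{t,h}},V_{h+1}\rangle-V_{h+1}(s_{t,h+1})\Big).
$$

The trajectory is drawn from $P$, so taking expectations gives

$$
|v_Q(\pi_t)-v_P(\pi_t)|=\Big|\mathbb E_t\sum_{h=0}^{H-1}\langle Q_{x_{t,h}}-P_{x_{t,h}},V_{h+1}\rangle\Big|\le H\,\mathbb E_t\sum_{h=0}^{H-1}\mathrm{TV}(Q_{x_{t,h}},P_{x_{t,h}}).
$$

Every cell satisfies $\mathrm{TV}(Q_x,P_x)\le\sqrt{L_t/\max\{1,N_t(x)\}}$. For a visited cell, this is the triangle inequality through $\widehat P_{x,N_t(x)}$, together with $N_t(x)\le t$. For an unvisited cell, it holds because $L_t\ge1$. Both endpoints of the interval of $\pi_t$ therefore lie within $H\sqrt{L_t}\,\mathbb E_tZ_t$ of $v_P(\pi_t)$. ∎

### C.3 Proof of Theorem 4.1

An episode visits each cell at most once. So a cell visited $n\ge1$ times in the first $t$ episodes contributes $1+\sum_{j=1}^{n-1}j^{-1/2}\le2\sqrt n$ to $\sum_{k\le t}Z_k$. There are $Ht$ visits in total and at most $SAH$ cells, so Cauchy–Schwarz gives

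$$
\sum_{k\le t}Z_k\le2\sqrt{SAH\cdot Ht}=2H\sqrt{SAt}.
$$

On $\mathcal E$, apply Lemma C.2, then Lemma C.3 with $L_k\le L_t$, and then (2). For every $t$,

$$
\Delta_t\le2W_t\le\frac2t\sum_{k\le t}W_k\le\frac{4H\sqrt{L_t}}{t}\sum_{k\le t}\mathbb E_kZ_k\le\frac{H^2\big(8\sqrt{SAL_t}+2L_t\big)}{\sqrt t}.
$$

By Lemma C.1, this holds with probability at least $1-\delta$. The $O(\cdot)$ form follows from $L_t=O\big(S+\log(tSAH/\delta)\big)$. ∎
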